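# Beyond Sufficiency: The Exact Rate at Which Low-Dimensional Summaries Lose Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized and simulation-based inference compress $n$ observations into $k$ learned numbers before estimating a posterior. By the Pitman–Koopman–Darmois theorem, a regular summary of fixed dimension can be lossless only for an exponential family. The theorem does not say how much is lost otherwise, and in practice $k$ is chosen by rule of thumb. We determine the order of the smallest possible loss for regular analytic models with continuous data.

Let $j(k)$ be the largest $j$ such that the log-likelihood derivatives of orders $1,\dots,j$ span at most $k$ dimensions. The smallest loss of mutual information is $\Theta(n^{-j(k)}\kappa^{-2})$. Here $\kappa$, ranging from $1$ to any fixed power of $n$, bounds how much the level sets of the summary may fold. Classical smooth statistics have bounded folding, as do networks of fixed size applied to them, whatever their weights. The lower bound covers every Borel summary and every decoder, and the same law holds for Fisher information per observation.

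In particular, the hierarchy of statistics that Fisher proposed in 1925 is rate-optimal at every level among summaries of bounded folding. For models with $d\ge2$ parameters and no linear relations among these derivatives, such as a single tanh neuron, the recommended dimension $k=2d$ gives the same rate as $k=d$. The first improvement comes at $k=d(d+3)/2$.

## 1. Introduction

Many learning systems take a whole dataset as input. An encoder maps the dataset to a short vector, and a decoder turns that vector into a posterior distribution [5, 21, 24]. With an ideal decoder, the excess log-loss of this pipeline equals the mutual information that the encoder discards. The width of the bottleneck therefore sets an error floor that training cannot remove.

### 1.1 The dimension puzzle

Under classical regularity conditions, the floor is zero for $n>k$ only in an exponential family of order at most $k$ [4, 6, 15, 19]. Chen et al. [5] conclude from this that there is no universal way to choose $k$, and propose twice the number of parameters as a heuristic.

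Fisher [13] had already described one way to use additional coordinates: report the maximum likelihood estimate, followed by successive derivatives of the log-likelihood at that estimate. Each order reduces the loss by a factor of $n$. This leaves open whether a different summary of the same dimension, such as a learned one, can do better.

### 1.2 The coding paradox

Dimension alone cannot answer the question. There is a continuous real function on $\mathbb R^n$ that is injective outside a null set [8], so one number can retain all the information in a sample. Neural networks can approximate such codes.

A lower bound must therefore charge for coding. Norm constraints are an awkward way to do so, because information is unchanged by invertible transformations of the summary and norms are not.

### 1.3 Toward a quantitative theory

Our argument has three steps.

1. **Likelihood ranks.** An accurate posterior reveals derivatives of the log-likelihood. At accuracy $o(n^{-j(k)})$ it reveals $k+1$ independent ones.
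2. **Random slices.** Moving each observation by $O(n^{-1/2})$ produces a finite-dimensional cube of typical datasets, on which these $k+1$ quantities vary freely.
3. **Integration along level sets.** At almost every point of the cube, some direction changes these quantities and leaves the summary fixed. Integrating by parts in that direction shows that accurate decoding forces the level sets to fold.

### 1.4 Main contributions

1. We prove a lower bound on the information lost by any $k$-dimensional summary, in terms of its folding (Theorem 7).
2. We match it up to constants in both the sample size and the folding (Theorem 10 and Corollary 11).
3. We obtain a gap form of the Pitman–Koopman–Darmois theorem. With bounded folding, the best loss is either zero or at least of order $n^{-(k-d+1)}$ (Corollary 12).
4. We show that every continuous encoder, however folded, makes an error of at least order $n^{-j(k)}$ close to most datasets (Theorem 8).

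### 1.5 Paper organization

Sections 2 and 3 set up the problem. Sections 4 and 5 state the lower and upper bounds, and Section 6 gives examples. Section 7 discusses earlier work. Proofs are collected in the Appendix.

## 2. Preliminaries

### 2.1 Notation

- **Model.** The parameter $\theta$ has prior $\pi$. Given $\theta$, the dataset $X=(X_1,\dots,X_n)$ is i.i.d. with Lebesgue density $p_\theta=e^{\ell_\theta}$ on $\mathcal X$. The log-likelihood is $L_n(\theta)=\sum_i\ell_\theta(x_i)$, and $\pi_x$ is the posterior.
- **Averages.** We write $P_\theta f=\int fp_\theta$ and $\mathbb P_nf=n^{-1}\sum_if(x_i)$. Unsubscripted probabilities and expectations refer to the joint law of $(\theta,X)$.
- **Derivatives.** The symbol $\partial^\alpha$ differentiates in the parameter, and $\nabla_y$ in a single observation $y$.
- **Geometry.** $\mathcal H^{q-1}$ is Hausdorff measure. $\operatorname{TV}$ is total variation in the interior of a cube, summed over the entries of a vector or matrix [3].
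- **Constants.** The positive constants $c,C$ may change from line to line. They do not depend on $n$, and in Section 4 they do not depend on the summary.

**Assumption 1 (in force throughout).** The set $\mathcal X\subseteq\mathbb R^m$ is open and connected. The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and the densities are defined on an open convex set $\Theta^+\supset\Theta$.

1. The function $\ell_\theta(y)$ is real analytic on $\Theta^+\times\mathcal X$.
2. For each $|\alpha|\ge1$, every moment of $\bar\ell_\alpha=\sup_{\vartheta\in\Theta^+}|\partial^\alpha\ell_\vartheta|$ under $p_\theta$ is bounded over $\theta\in\Theta$.
3. On $\Theta$ the Fisher information is nonsingular, and $\mathrm{KL}(p_\theta\|p_\vartheta)\ge c_0|\theta-\vartheta|^2$ for some $c_0>0$.
4. The prior has a bounded, almost everywhere continuous density, also written $\pi$, with compact support in the interior of $\Theta$.

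Given the other conditions, the inequality in item 3 amounts to identifiability.

### 2.2 Supporting lemmas

Let $\hat\theta$ be a Borel maximizer of $L_n$ over $\Theta$, and set
$$
W_b(\theta,x)=\sqrt n\sum_{1\le|\alpha|\le b}\ \sup_{\vartheta\in\Theta}\big|(\mathbb P_n-P_\theta)\partial^\alpha\ell_\vartheta\big|.
$$

**Lemma 1 (Localization).** Every moment of $W_b(\theta,X)$ given $\theta$ is bounded uniformly in $n$ and $\theta\in\Theta$. The map $(\theta,\vartheta)\mapsto P_\theta\partial^\alpha\ell_\vartheta$ is Lipschitz on $\Theta^2$ for $|\alpha|\ge1$. Whenever $\theta$ and $\theta+h/\sqrt n$ lie in $\Theta$,
$$
-C|h|^2-W_1|h|\ \le\ L_n(\theta+h/\sqrt n)-L_n(\theta)\ \le\ -c_0|h|^2+W_1|h|. \tag{1}
$$
In particular, $\sqrt n|\hat\theta-\theta|\le W_1/c_0$.

These estimates are standard, and Appendix A.1 verifies them.

Call a family of maps $\rho_w$ *tame* if $(w,z)\mapsto\rho_w(z)$ is definable in an o-minimal expansion of the real field. Any fixed architecture built from arithmetic, ReLU, sigmoid, tanh, softmax and normalization layers is tame, with $w$ ranging over all weights [22]. The next lemma is a standard consequence of cell decomposition, uniform finiteness and the Crofton formula [10, 23].

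**Lemma 2 (Tame families).** Fix a compact cube in $\mathbb R^q$ and a tame family. Each member is $C^1$ on the cube outside a closed set whose $\mathcal H^{q-1}$ measure is bounded uniformly in $w$. If the family is uniformly bounded, its total variation on the cube is also uniformly bounded.

## 3. The summary learning framework

### 3.1 Information loss

**Definition 1 (Information loss).** A *summary* is a Borel map $T:\mathcal X^n\to\mathbb R^k$. Its losses are
$$
\mathcal L_n(T)=I(\theta;X)-I(\theta;T(X))=\min_{\hat\pi}\ \mathbb E\,\mathrm{KL}\big(\pi_X\,\|\,\hat\pi(\cdot\mid T(X))\big),
$$
$$
\mathcal F_n(T)=\frac1n\,\mathbb E\,\big|\nabla L_n(\theta)-\mathbb E[\nabla L_n(\theta)\mid\theta,T(X)]\big|^2 .
$$

The first is the excess log-loss of the best decoder $\hat\pi$. The second is the trace of the Fisher information lost per observation, averaged over the prior.

### 3.2 Likelihood ranks and exponential families

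**Definition 2 (Likelihood ranks).** Let $V_j(\theta)$ be the span of $\{\partial^\alpha\ell_\theta:1\le|\alpha|\le j\}$ in the space of functions on $\mathcal X$ modulo constants. For $k\ge d$, put
$$
R_j=\max_{\theta\in\Theta}\dim V_j(\theta),\qquad j(k)=\sup\{j:R_j\le k\}.
$$

We have $R_1=d$ and $R_j\le\binom{d+j}{j}-1$. Linear independence is witnessed by a determinant that is analytic in $\theta$, so the maximum is attained outside a closed null set.

The model is an *exponential family of order at most $k$* if $\ell_\theta(y)=a(y)+\eta(\theta)^\top f(y)-b(\theta)$ for some $f:\mathcal X\to\mathbb R^k$. In that case $\mathbb P_nf$ loses nothing.

**Proposition 3 (Growth of the ranks).** If the model is an exponential family of order at most $k$, then $j(k)=\infty$. Otherwise $1\le j(k)\le k-d+1$.

See Appendix A.2. From now on, fix $k\ge d$ with $j=j(k)<\infty$.

### 3.3 Key quantities for analysis

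#### 3.3.1 Probes

A *probe* is a smooth, compactly supported map $B:\mathcal X\to\mathbb R^{m\times q}$. It attaches to each dataset $x$ the *slice* of nearby datasets
$$
x^s=\big(x_i+n^{-1/2}B(x_i)s\big)_{i\le n},\qquad s\in Q=[-1,1]^q .
$$
The probe is *complete* if $f\mapsto P_\theta[(\nabla_yf)^\top B]$ is injective on $V_{j+1}(\theta)$ for almost every $\theta$. This forces $q\ge k+1$, and adding columns to $B$ preserves completeness. We write
$$
A_\alpha(\theta)=P_\theta\big[(\nabla_y\partial^\alpha\ell_\theta)^\top B\big]\in\mathbb R^{1\times q}.
$$

**Lemma 4 (Slices consist of typical datasets).** Complete probes exist. For any probe and all large $n$, slices lie in $\mathcal X^n$. Moreover, for all $s\in Q$ and all Borel sets $E$,
$$
W_1(\theta,x^s)\le W_1(\theta,x)+C,\qquad \Pr\big((\theta,X^s)\in E\big)\le C\sqrt{\Pr\big((\theta,X)\in E\big)}. \tag{2}
$$

Appendix A.3 contains the proof.

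#### 3.3.2 Folding

**Definition 3 (Folding).** Suppose $\tau:Q\to\mathbb R^k$ is locally Lipschitz outside a closed set $J$ with $\mathcal H^{q-1}(J)<\infty$. Let $\Pi_\tau(s)$ be the orthogonal projector onto $\ker D\tau(s)$, which is defined almost everywhere. Set
$$
\operatorname{fold}(\tau)=\operatorname{TV}(\Pi_\tau)+\inf_J\mathcal H^{q-1}(J),
$$
and let $\operatorname{fold}(\tau)=\infty$ if no such $J$ exists. The *folding* of a summary is the median over slices,
$$
\kappa_n(T)=\inf\Big\{u:\ \Pr\big(\operatorname{fold}(s\mapsto T(X^s))\le u\big)\ge\tfrac12\Big\},
$$
where $\Pr$ is read as outer probability.

Folding measures how much the level sets turn or break. It vanishes for linear maps and is unchanged by diffeomorphisms of the output. It places no bound on the size of the weights or of the Jacobian.

Call a sequence of statistics $U_n:\mathcal X^n\to\mathbb R^l$ *regular* if the following form of delta-method regularity holds given $\theta$, for $\pi$-almost every $\theta$. The map $\mu(s)=\sqrt n\,(U_n(X^s)-U_n(X))$ is Lipschitz with probability tending to one, and
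$$
\|D\mu-M(\theta)\|_\infty+\operatorname{TV}(D\mu)\to0
$$
in probability, for some matrix $M(\theta)$ of rank $l$.

**Proposition 5 (Folding of common summaries).**

1. If $U_n$ is regular, then $\kappa_n(U_n)\to0$.
2. If $U_n$ is regular and $\rho_w$ is tame, then $\kappa_n(\rho_{w_n}\circ U_n)=O(1)$ for every sequence of weights $w_n$.
3. Let $\phi$ be a fixed $C^2$ map or ReLU network whose coordinates are linearly independent modulo constants. Every probe can be enlarged so that $\mathbb P_n\phi$ is regular.
4. If $T$ is a ReLU network on the whole dataset, with $H$ hidden layers of width at most $N$, then $\kappa_n(T)\le C(N+1)^H$.

The proof is in Appendix A.4. Items 2 and 3 cover Deep Sets [24] with fixed features and a head that is retrained for every $n$.

## 4. Lower bounds on information loss

### 4.1 A level-set inequality

The main tool shows that $k$ numbers cannot determine $k+1$ free coordinates accurately on a large set unless the level sets fold.

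**Lemma 6 (Level-set inequality).** Let $Z:Q\to\mathbb R^{k+1}$ be $C^2$. Suppose its first and second derivatives are bounded by $M$, and all $k+1$ singular values of $DZ$ are at least $1/M$. For all Borel maps $\tau:Q\to\mathbb R^k$ and $F:\mathbb R^k\to\mathbb R^{k+1}$ and all $\varepsilon>0$,
$$
\operatorname{vol}\{s:|Z(s)-F(\tau(s))|\le\varepsilon\}\le C(q,M)\,\varepsilon\,\big(1+\operatorname{fold}(\tau)\big).
$$

The proof is in Appendix A.5. The map $F$ is arbitrary, which lets us treat the optimal decoder.

### 4.2 Average-case bound

**Theorem 7 (Lower bound).** Fix a complete probe. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, every summary $T:\mathcal X^n\to\mathbb R^k$ satisfies
$$
\min\{\mathcal L_n(T),\mathcal F_n(T)\}\ \ge\ \frac{c\,n^{-j(k)}}{(1+\kappa_n(T))^2}.
$$

Appendix A.6 gives the proof. The summary may depend on $n$ and on the prior, and need not be permutation invariant. By Proposition 5, regular statistics and their tame transformations lose $\Omega(n^{-j(k)})$. An arbitrary ReLU network loses at least $c\,n^{-j(k)}(N+1)^{-2H}$.

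### 4.3 An architecture-independent bound

Heavy folding can make large errors rare. For a continuous encoder it cannot remove them.

**Theorem 8 (Continuous encoders).** There are $c,C,n_0$ with the following property for $n\ge n_0$. Let $T:\mathcal X^n\to\mathbb R^k$ be continuous, and let $\hat\pi(\cdot\mid t)$ be any family of densities. With probability at least $4/5$, there is a dataset $x'$ such that $\max_i|x_i'-X_i|\le C/\sqrt n$ and
$$
\mathrm{KL}\big(\pi_{x'}\,\|\,\hat\pi(\cdot\mid T(x'))\big)\ge c\,n^{-j(k)}.
$$

See Appendix A.7.

## 5. Attaining the lower bound

### 5.1 An approximate factorization inequality

The following quantitative form of the factorization criterion avoids any expansion of the posterior.

**Lemma 9 (Approximate factorization).** Suppose $L_n(\theta)=a(x)+g(\theta,T(x))+r(\theta,x)$ for Borel functions $a,g,r$. Given $T(X)$, draw $\theta'$ from the conditional law of $\theta$, independently of $(\theta,X)$. Then
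$$
\mathcal L_n(T)\le\tfrac12\big(\mathbb E\,r(\theta,X)^2+\mathbb E\,r(\theta',X)^2\big).
$$

Its proof is in Appendix A.8.

### 5.2 Fisher's summaries and their folded versions

Fix an ordering of the multi-indices by increasing degree. Let $\mathcal A(\vartheta)$ index the basis of $V_j(\vartheta)$ chosen greedily in this order. It contains the $d$ indices of degree one. *Fisher's summary* is
$$
T^{\mathrm F}(x)=\Big(\hat\theta,\ \big(\mathbb P_n\partial^\alpha\ell_{\hat\theta}\big)_{\alpha\in\mathcal A(\hat\theta),\,|\alpha|\ge2}\Big).
$$
It has at most $R_j\le k$ coordinates, and we pad it with zeros.

**Theorem 10 (Upper bound).** Fix a complete probe and $\gamma>0$.

1. Fisher's summary satisfies $\kappa_n(T^{\mathrm F})\to0$ and $\mathcal L_n(T^{\mathrm F})+\mathcal F_n(T^{\mathrm F})\le Cn^{-j(k)}$.
2. For all large $n$ and all $\kappa\in[1,n^\gamma]$, some summary $T:\mathcal X^n\to\mathbb R^k$ has $\kappa_n(T)\le C\kappa$ and $\mathcal L_n(T)+\mathcal F_n(T)\le Cn^{-j(k)}\kappa^{-2}$.

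Appendix A.9 gives the construction and the proof.

### 5.3 Fundamental limits

**Corollary 11 (Dimension–information law).** Fix a complete probe and $\gamma>0$. For large $n$, uniformly over $1\le\kappa\le n^\gamma$,
$$
\inf_{T:\ \kappa_n(T)\le\kappa}\mathcal L_n(T)\ \asymp\ \inf_{T:\ \kappa_n(T)\le\kappa}\mathcal F_n(T)\ \asymp\ \frac{n^{-j(k)}}{\kappa^2}.
$$

The lower bounds are Theorem 7. For the upper bounds, use Theorem 10(1) when $\kappa\le C$, and Theorem 10(2) with $\kappa/C$ otherwise.

Combining Theorem 7 with Proposition 3 gives a dichotomy that does not require computing the ranks.

**Corollary 12 (A gap in the Pitman–Koopman–Darmois theorem).** Let $k\ge d$. Either the model is an exponential family of order at most $k$, or every sequence of $k$-dimensional summaries with bounded folding for some complete probe has $\mathcal L_n=\Omega(n^{-(k-d+1)})$.

## 6. Worked examples

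The rates in this section refer to bounded folding.

**One parameter.** Suppose $d=1$ and the model is not an exponential family of order at most $k$. Since $R_j\le j$, Proposition 3 gives $j(k)=k$. The optimal loss is $\Theta(n^{-k})$, so each coordinate is worth exactly one power of $n$.

**Student location.** Let $p_\theta(y)\propto(1+|y-\theta|^2)^{-(\nu+d)/2}$ on $\mathbb R^d$, with $\nu>0$. The identity
$$
\log(1+|y|^2)=\int_0^\infty e^{-t}\big(1-e^{-t|y|^2}\big)\frac{dt}t
$$
shows that the Fourier transform of its left side is strictly negative away from the origin. No nonzero constant-coefficient differential operator therefore maps it to a constant. Hence $R_j=\binom{d+j}j-1$.

**A single neuron.** Let $y=(u,v)$, where $u\sim N(0,I_d)$ and $v\mid u\sim N(\tanh(\theta^\top u),1)$. Take $\theta\ne0$. In a combination of likelihood derivatives, the coefficient of $v$ is $\sum_{i\ge1}G_i(u)\tanh^{(i)}(\theta^\top u)$, where $G_i$ is a homogeneous polynomial of degree $i$. On a generic complex line through the origin, the nonzero terms have poles of different orders and cannot cancel. Again $R_j=\binom{d+j}j-1$.

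In both of these models the rate stays at $1/n$ for $d\le k<d(d+3)/2$. This range contains $k=2d$ whenever $d\ge2$. For $d=3$ the rates are as follows.

| Dimension $k$ | 3–8 | 9–18 | 19–33 |
|---|---|---|---|
| Optimal loss | $\Theta(n^{-1})$ | $\Theta(n^{-2})$ | $\Theta(n^{-3})$ |

**Sharpness of the gap.** The product of one Cauchy location model and $d-1$ Gaussian location models has $R_j=d-1+j$. It attains the exponent of Corollary 12 for all $k\ge d$.

## 7. Related work

### 7.1 Sufficiency

#### 7.1.1 Exact sufficiency

Darmois, Koopman and Pitman [6, 15, 19] characterized the models with sufficient statistics of bounded dimension. Barndorff-Nielsen and Pedersen [4] treated continuous statistics under a pointwise factorization. Denny's construction [8] shows that continuity is not enough when sufficiency holds only almost everywhere. These results concern zero loss and give no rate.

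#### 7.1.2 Higher-order asymptotics

The statistic $T^{\mathrm F}$ and the idea behind its rate are Fisher's [13]. Michel [17] developed higher-order asymptotic sufficiency. Amari [2] decomposed the recovered Fisher information in terms of higher-order curvatures. We do not claim the rate in Theorem 10(1) as new, although we prove it in the form we need.

The closest lower bound is the second-order efficiency theorem of Rao and Efron [11, 20]. It treats smooth estimators in multinomial and curved exponential families, which is the case $k=d$, and there it also gives the sharp constant. To our knowledge, earlier work contains no lower bound for general $k$ and arbitrary summaries, and no trade-off between loss and coding complexity as in Corollary 11.

### 7.2 Learned summaries

Posterior means [12] and scores [1] are standard summaries of dimension $d$. Chen et al. [5] learn summaries by maximizing mutual information. Recent guarantees for neural summaries assume that a finite-dimensional sufficient statistic exists [16, 21]. Deep Sets estimators can be first-order efficient without that assumption [25], but first-order efficiency does not distinguish between the rates above. Hayashi and Tan [14] measure a summary in bits and show that about $(d/2)\log n$ bits are needed for vanishing error.

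### 7.3 Techniques

Integration by parts along directions that fix a conditioning variable is the idea of the partial Malliavin calculus [18]. Averaging over small transformations of a measure follows the stratification and superstructure methods of [7]. Lemma 6 is a bounded-variation argument in this tradition. The use of the Borsuk–Ulam theorem in Theorem 8 follows DeVore, Howard and Micchelli [9].

## 8. Conclusion

The ranks of the likelihood derivatives determine the rate at which a summary of given dimension loses information. Fisher's statistics attain this rate. Reducing the loss by a further factor $\kappa^2$ requires folding of order $\kappa$.

Our results assume analytic, identifiable models with continuous observations. We fix $d$ and $k$ and do not determine the constants. We have bounded the folding only for the classes in Proposition 5. For other continuous encoders, such as transformers retrained at every sample size, Theorem 8 applies directly, while Theorem 7 needs a separate estimate of $\kappa_n$.

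## A. Appendix

### A.1 Proof of Lemma 1

For $r>\max(d,2)$, Morrey's inequality on $\Theta$ gives $\sup|G|^r\le C\int_\Theta(|G|^r+|\nabla G|^r)$. Apply it to $G(\vartheta)=\sqrt n(\mathbb P_n-P_\theta)\partial^\alpha\ell_\vartheta$. The Marcinkiewicz–Zygmund inequality and Assumption 1(2) bound the expectation of the right side uniformly.

With $\theta_t=\theta+t(\theta'-\theta)$ and $f=\partial^\alpha\ell_\vartheta$, Fubini's theorem gives
$$
P_{\theta'}f-P_\theta f=\int_0^1P_{\theta_t}[f\,\nabla\ell_{\theta_t}]^\top(\theta'-\theta)\,dt .
$$
This proves the Lipschitz property in $\theta$. The envelopes give it in $\vartheta$.

For $\vartheta=\theta+h/\sqrt n$, write
$$
L_n(\vartheta)-L_n(\theta)=-n\,\mathrm{KL}(p_\theta\|p_\vartheta)+n(\mathbb P_n-P_\theta)(\ell_\vartheta-\ell_\theta).
$$
The last term is at most $W_1|h|$ in absolute value. The divergence lies between $c_0|h|^2/n$ and $C|h|^2/n$, by Assumption 1(3) and Taylor's theorem. This proves (1). The bound on $\hat\theta$ follows from $L_n(\hat\theta)\ge L_n(\theta)$. ∎

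### A.2 Proof of Proposition 3

In an exponential family of order at most $k$, every $V_i(\theta)$ lies in the span of the coordinates of $f$. Thus $j(k)=\infty$.

Next suppose $R_{i+1}=R_i=r$ for some $i\ge1$. Fix $y_0\in\mathcal X$ and an interior point $\theta_0$ with $\dim V_i(\theta_0)=r$. Let $f_\theta(y)\in\mathbb R^r$ list the differences $\partial^\alpha\ell_\theta(y)-\partial^\alpha\ell_\theta(y_0)$ for indices giving a basis of $V_i(\theta_0)$. Choose $y_1,\dots,y_r$ so that $[f_\theta(y_1),\dots,f_\theta(y_r)]$ is invertible on a ball around $\theta_0$.

On this ball, $f_\theta$ is a basis of $V_{i+1}(\theta)$. Hence $\partial_{\theta_a}f_\theta(y)=C_a(\theta)f_\theta(y)$ for all $y$, and evaluation at $y_1,\dots,y_r$ shows that the matrices $C_a$ are smooth. Solving this linear equation along rays gives $V_i(\theta)=V_i(\theta_0)$. Integrating the score then yields
$$
\ell_\theta(y)-\ell_{\theta_0}(y)-\ell_\theta(y_0)+\ell_{\theta_0}(y_0)=\eta(\theta)^\top f_{\theta_0}(y).
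$$
The vector $\eta(\theta)$ is a fixed linear function of the values of the left side at $y_1,\dots,y_r$. Both sides are therefore analytic in $\theta$, and the identity extends to $\Theta^+$. The model is an exponential family of order at most $r$.

If the model is not of order at most $k$, it follows that the sequence $R_1=d,R_2,\dots$ increases strictly until it exceeds $k$. Thus $j(k)\le k-d+1$. ∎

### A.3 Proof of Lemma 4

Choose $\theta_0$ with $\dim V_{j+1}(\theta_0)=R_{j+1}$. Since $\mathcal X$ is connected, each nonzero $f\in V_{j+1}(\theta_0)$ has $P_{\theta_0}[(\nabla_yf)^\top b]\ne0$ for some smooth, compactly supported field $b$. The space is finite-dimensional, so finitely many fields give an injective map. Take them as the columns of $B$.

The matrix $(A_\alpha(\theta))_{1\le|\alpha|\le j+1}$ is analytic in $\theta$, because $B$ has compact support. It has rank $R_{j+1}$ at $\theta_0$, and hence almost everywhere. So $B$ is complete.

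For small $t$, the map $\Phi_t(y)=y+B(y)t$ is a diffeomorphism of $\mathbb R^m$. It fixes every point outside $\operatorname{supp}B$, so it preserves both $\operatorname{supp}B$ and $\mathcal X$. All derivatives of $\ell$ are bounded on $\Theta\times\operatorname{supp}B$, which gives the first inequality in (2).

The density of $\Phi_t(X_1)$ relative to $p_\theta$ is $1+O(|t|)$ uniformly, and has mean one. For $t=s/\sqrt n$, the product of $n$ such ratios has second moment at most $(1+C/n)^n\le e^C$. The Cauchy–Schwarz inequality gives the second inequality. ∎

### A.4 Proof of Proposition 5

In items 1–3, constants may depend on $\theta$. This is harmless for a median, since they are bounded on a set of prior probability $0.9$.

*Item 1.* Near a matrix of full row rank, the kernel projector is a Lipschitz function of the matrix. Thus $\operatorname{TV}(\Pi_\mu)\le C\operatorname{TV}(D\mu)$ with probability tending to one, and the right side tends to zero.

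*Item 2.* Add rows $M'$ to $M(\theta)$ to make an invertible square matrix, and put $\tilde\mu(s)=(\mu(s),M's)$. With probability tending to one, $\tilde\mu$ maps $Q$ into a fixed cube with bounded bi-Lipschitz constants. The summary on the slice is $\tau=\tilde\rho\circ\tilde\mu$, where
$$
\tilde\rho(z,z')=\rho_{w_n}\big(U_n(X)+z/\sqrt n\big).
$$
These maps belong to one tame family, whose parameters are the weights, the offset and the scale. Their kernel projectors form a bounded tame family. Lemma 2 bounds both $\operatorname{TV}(\Pi_{\tilde\rho})$ and the measure of the singular set. A bi-Lipschitz change of variables multiplies each by at most a constant [3].

Finally, $\ker D\tau=(D\tilde\mu)^{-1}\ker D\tilde\rho$ almost everywhere. Hence $\Pi_\tau$ is a Lipschitz function of $(D\tilde\mu,\Pi_{\tilde\rho}\circ\tilde\mu)$, and its variation is bounded.

*Item 3.* As in Appendix A.3, add columns so that $M(\theta)=P_\theta[D\phi\,B]$ has full row rank almost everywhere. We have $D\mu(s)=n^{-1}\sum_iD\phi(X_i^s)B(X_i)$.

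For $C^2$ features, this differs from $\mathbb P_n[D\phi\,B]$ by $O(n^{-1/2})$ in supremum norm and in variation. For ReLU features, only the $O_P(\sqrt n)$ observations in $\operatorname{supp}B$ within distance $C/\sqrt n$ of a kink contribute to the difference, and each contributes $O(1/n)$. In both cases the law of large numbers finishes the proof.

*Item 4.* The activation patterns partition a slice into convex cells on which $T$ is affine. Along a line, each layer splits each existing piece into at most $N+1$ pieces. On almost every axis-parallel line, each entry of $\Pi_\tau$ is therefore a step function with at most $(N+1)^H$ pieces and values in $[-1,1]$. Integrating over these lines bounds the variation, and we may take $J=\emptyset$. ∎

### A.5 Proof of Lemma 6

Assume $\operatorname{fold}(\tau)<\infty$. Fix an admissible set $J$, write $\Pi=\Pi_\tau$, and let $E$ be the set whose volume we must bound. Suppose first that $F$ is smooth.

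**A positive quantity.** Choose a nondecreasing $C^1$ function $\psi$ with $|\psi|\le2\varepsilon$ and $\psi'=1$ on $[-\varepsilon,\varepsilon]$. For $a=1,\dots,k+1$, put
$$
u_a=\psi(Z_a-F_a\circ\tau),\qquad v_a=\Pi\,\nabla Z_a .
$$
Since $D\tau\,\Pi=0$, almost everywhere we have
$$
\nabla u_a\cdot v_a=\psi'(Z_a-F_a\circ\tau)\,|\Pi\nabla Z_a|^2\ge0 .
$$
The row space of $DZ$ has dimension $k+1$, and $\ker D\tau$ has codimension at most $k$. The two spaces share a unit vector $e$, so
$$
\sum_a|\Pi\nabla Z_a|^2\ge|DZ\,e|^2\ge M^{-2}.
$$
Consequently $\sum_a\nabla u_a\cdot v_a\ge M^{-2}\mathbf 1_E$ almost everywhere.

**A cutoff.** Given $\delta>0$, cover the compact set $J\cup\partial Q$ by finitely many open balls with centers $z_i$ and radii $r_i\le\delta$, such that $\sum_ir_i^{q-1}\le C(1+\mathcal H^{q-1}(J))$. Define
$$
\chi(s)=\min_i\min\big\{1,(|s-z_i|/r_i-1)_+\big\}.
$$
This Lipschitz function vanishes near $J\cup\partial Q$. It satisfies $\int|\nabla\chi|\le C(1+\mathcal H^{q-1}(J))$, and $\operatorname{vol}\{\chi<1\}\to0$ as $\delta\to0$.

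**Integration by parts.** The function $\chi u_a$ is Lipschitz, with compact support in the interior of $Q$. Hence
$$
\int\chi\,\nabla u_a\cdot v_a=\int\nabla(\chi u_a)\cdot v_a-\int u_a\,\nabla\chi\cdot v_a\le2\varepsilon\Big(\operatorname{TV}(v_a)+C\int|\nabla\chi|\Big).
$$
The product rule gives $\operatorname{TV}(v_a)\le C(1+\operatorname{TV}(\Pi))$. Sum over $a$, let $\delta\to0$, and take the infimum over $J$. This proves the lemma for smooth $F$.

For Borel $F$, apply Lusin's theorem to the image of Lebesgue measure under $\tau$. It gives a smooth $F'$ with $|F'\circ\tau-F\circ\tau|\le\varepsilon$ outside a set of arbitrarily small volume. Apply the smooth case to $F'$ with $2\varepsilon$. ∎

### A.6 Proof of Theorem 7

**Step 1: $k+1$ free coordinates.** Since $R_{j+1}\ge k+1$, completeness and analyticity give indices $\alpha_1,\dots,\alpha_{k+1}$, of degrees between $1$ and $j+1$, whose rows $A_{\alpha_a}(\theta)$ are independent for almost every $\theta$. Let $A(\theta)$ be the matrix with these rows.

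Choose $\eta>0$ and a Borel set $K$ with $\pi(K)\ge0.9$ such that, for every $\theta\in K$:

- all singular values of $A(\theta)$ are at least $\eta$;
- the prior density is at least $\eta$ on the open ball of radius $\eta$ around $\theta$.

Take $n>\eta^{-2}$, and fix a smooth probability density $\omega$ supported in the unit ball of $\mathbb R^d$. For $\theta\in K$, define
$$
Z_a^\theta(x)=n^{-1/2}\int\omega(h)\,(\partial^{\alpha_a}L_n)(\theta+h/\sqrt n)\,dh .
$$
Differentiating along the slice gives, uniformly in $s$,
$$
D_sZ_a^\theta(X^s)=\mathbb P_n\big[(\nabla_y\partial^{\alpha_a}\ell_\theta)^\top B\big]+O(n^{-1/2}),\qquad D_s^2Z_a^\theta(X^s)=O(n^{-1/2}).
$$
The summands of this empirical mean are bounded. By Chebyshev's inequality, Lemma 1 and (2), there is a constant $M_0$ for which the event
$$
G=\Big\{\theta\in K,\quad\sup_sW_1(\theta,X^s)\le M_0,\quad\sup_s\|D_sZ^\theta(X^s)-A(\theta)\|_{\mathrm{op}}\le\eta/2\Big\}
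$$
has probability at least $0.8$ for large $n$. On $G$, the map $s\mapsto Z^\theta(X^s)$ satisfies the hypotheses of Lemma 6 with a fixed constant.

Put $\Gamma=\{(\theta,x):\theta\in K,\ W_1(\theta,x)\le M_0\}$. For each choice $\mathcal D\in\{\mathcal L_n(T),\mathcal F_n(T)\}$, we will construct a Borel map $(\theta,t)\mapsto F^\theta(t)$ with
$$
\mathbb E\big[\mathbf 1_\Gamma\,|Z^\theta(X)-F^\theta(T(X))|^2\big]\le Cn^j\,\mathcal D. \tag{3}
$$

**Step 2: decoding from the posterior.** Let $(\theta,x)\in\Gamma$. For $|h|\le1$ and $\vartheta=\theta+h/\sqrt n$, set
$$
f(h)=n^{-d/2}\frac{\pi_x(\vartheta)}{\pi(\vartheta)}=\frac{e^{L_n(\vartheta)-L_n(\theta)}}{\int e^{L_n(\theta+u/\sqrt n)-L_n(\theta)}\,\pi(\theta+u/\sqrt n)\,du}.
$$
By (1) and the bounds on the prior, $1/M_1\le f\le M_1$ for a constant $M_1$. The function $\log f$ differs from $L_n(\vartheta)$ by a constant, so integration by parts gives the exact identity
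$$
Z_a^\theta(x)=(-1)^{|\alpha_a|}\,n^{(|\alpha_a|-1)/2}\int\partial^{\alpha_a}\omega(h)\,\log f(h)\,dh. \tag{4}
$$

Given a decoder $\hat\pi$, let $g_t(h)=n^{-d/2}\hat\pi(\vartheta\mid t)/\pi(\vartheta)$, and let $\bar g_t$ be its truncation to $[1/M_1,M_1]$. Define $F_a^\theta(t)$ by the right side of (4), with $\bar g_t$ in place of $f$. We have
$$
|\log f-\log\bar g_t|\le2\sqrt{M_1}\,\big|\sqrt f-\sqrt{g_t}\big|
$$
and
$$
\int_{|h|\le1}\big(\sqrt f-\sqrt{g_t}\big)^2dh\le\frac1\eta\int\Big(\sqrt{\pi_x}-\sqrt{\hat\pi(\cdot\mid t)}\Big)^2\le\frac1\eta\,\mathrm{KL}\big(\pi_x\|\hat\pi(\cdot\mid t)\big).
$$
Since $|\alpha_a|-1\le j$, it follows that on $\Gamma$
$$
|Z^\theta(x)-F^\theta(t)|^2\le Cn^j\,\mathrm{KL}\big(\pi_x\|\hat\pi(\cdot\mid t)\big). \tag{5}
$$
Taking the optimal decoder and $t=T(x)$ proves (3) for $\mathcal L_n$.

**Step 3: decoding from the score.** Let $S(\theta,T(X))=\mathbb E[\nabla L_n(\theta)\mid\theta,T(X)]$. Write $\alpha_a=\beta+e_i$ with $|\beta|\le j$. Integration by parts gives
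$$
Z_a^\theta(x)=(-1)^{|\beta|}\,n^{(|\beta|-1)/2}\int\partial^\beta\omega(h)\,(\partial_iL_n)(\vartheta)\,dh .
$$
Define $F_a^\theta(t)$ by substituting $S_i(\vartheta,t)$ for $(\partial_iL_n)(\vartheta)$, and set it to zero if the integral does not exist. Then
$$
|Z^\theta(x)-F^\theta(T(x))|^2\le Cn^{j-1}\int_{|h|\le1}|\nabla L_n(\vartheta)-S(\vartheta,T(x))|^2dh .
$$
On $\Gamma$, inequality (1) and the bounds on the prior give $\pi(\theta)e^{L_n(\theta)}\le C\pi(\vartheta)e^{L_n(\vartheta)}$. Integrate over $\Gamma$, and for each fixed $h$ change variables from $\theta$ to $\vartheta$. The result is at most $Cn^{j-1}\cdot n\mathcal F_n(T)$, which proves (3) for $\mathcal F_n$.

**Step 4: passing to slices.** Take any $\mathcal D'>\mathcal D$, and put $\varepsilon^2=\Lambda n^j\mathcal D'$ for a large constant $\Lambda$. Let $E$ be the subset of $\Gamma$ on which $|Z^\theta(x)-F^\theta(T(x))|>\varepsilon$. By (3), $\Pr(E)\le C/\Lambda$. By (2), we can fix $\Lambda$ so that $\Pr((\theta,X^s)\in E)\le0.1$ for every $s$.

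Fubini's theorem and Markov's inequality show that, with probability at least $0.8$, the set $\{s:(\theta,X^s)\in E\}$ fills at most half of $Q$. This event and $G$ occur together with probability at least $0.6$. When both occur, the whole slice lies in $\Gamma$, and Lemma 6 gives
$$
2^{q-1}\le C\varepsilon\,\big(1+\operatorname{fold}(s\mapsto T(X^s))\big).
$$
Since $0.6>1/2$, we conclude that $1+\kappa_n(T)\ge c/\varepsilon$. Let $\mathcal D'\downarrow\mathcal D$. ∎

### A.7 Proof of Theorem 8

Fix a complete probe and work on the event $G$ of Appendix A.6. The unit sphere of the row space of $A(\theta)$ is a $k$-sphere contained in $Q$. By the Borsuk–Ulam theorem, a continuous map from it to $\mathbb R^k$ takes the same value at some antipodal pair. So $T(X^s)=T(X^{-s})$ for some $s$ on this sphere.

The definition of $G$ gives $|Z^\theta(X^s)-Z^\theta(X^{-s})|\ge2\eta-\eta=\eta$. One of these two vectors is therefore at distance at least $\eta/2$ from $F^\theta(T(X^s))$. Apply (5) to the corresponding dataset. ∎

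### A.8 Proof of Lemma 9

Assume the right side is finite. Let $P$ and $P'$ be the laws of $(\theta,X)$ and $(\theta',X)$, so that $\mathcal L_n(T)=\mathrm{KL}(P\|P')$. We have $dP/dP'=u(\theta,x)/v(\theta,T(x))$, where $u$ and $v$ are the densities, relative to the prior, of the posteriors given $X$ and given $T(X)$.

The function $|\log u|$ is at most the oscillation of $L_n$ on $\Theta$, so it is integrable under both laws. The variable $\log v$ is integrable under $P$ because $I(\theta;T(X))<\infty$, and it has the same distribution under $P'$. Therefore
$$
D:=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)=\mathbb E[L_n(\theta)-L_n(\theta')]<\infty .
$$
The difference $g(\theta,T(X))-g(\theta',T(X))$ is integrable. It has mean zero because $\theta$ and $\theta'$ are exchangeable given $T(X)$. Hence $D=\int r\,(dP-dP')$.

The inequality $(y-z)\log(y/z)\ge4(\sqrt y-\sqrt z)^2$ gives $\int(\sqrt{dP}-\sqrt{dP'})^2\le D/4$. By the Cauchy–Schwarz inequality,
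$$
D^2\le\frac D4\int r^2\big(\sqrt{dP}+\sqrt{dP'}\big)^2\le\frac D2\int r^2\,(dP+dP').
$$
Since $\mathcal L_n(T)\le D$, the lemma follows. ∎

### A.9 Proof of Theorem 10

**Construction.** Put $b=j+\lceil2\gamma\rceil$ and $Y_\alpha=\sqrt n(\mathbb P_n-P_{\hat\theta})\partial^\alpha\ell_{\hat\theta}$. For a shift $u\in[0,1]$ to be chosen later, define the labels
$$
N_\alpha=\lfloor\kappa Y_\alpha+u\rfloor,\qquad j<|\alpha|\le b.
$$
Encode the vector of labels injectively as one integer. Multiply that integer by $1+\operatorname{diam}\Theta$ and add the result to the first coordinate of $T^{\mathrm F}$. The resulting summary $T$ determines both $T^{\mathrm F}$ and all the labels. For item 1, take $\kappa=1$ and $b=j$, with no labels, so that $T=T^{\mathrm F}$.

**Information loss.** Suppose $\hat\theta$ is interior. The empirical scores then vanish, so $T^{\mathrm F}$ determines $Y_\alpha$ for all $1\le|\alpha|\le j$. Set $\tilde Y_\alpha=Y_\alpha$ for these indices, and $\tilde Y_\alpha=N_\alpha/\kappa$ for $j<|\alpha|\le b$. With $h=\sqrt n(\vartheta-\hat\theta)$, define $a(x)=L_n(\hat\theta)$ and
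$$
g(\vartheta,T)=nP_{\hat\theta}(\ell_\vartheta-\ell_{\hat\theta})+\sum_{1\le|\alpha|\le b}n^{-(|\alpha|-1)/2}\,\tilde Y_\alpha\frac{h^\alpha}{\alpha!}.
$$
Apply Taylor's theorem to $n(\mathbb P_n-P_{\hat\theta})(\ell_\vartheta-\ell_{\hat\theta})$ and to its gradient. Since $|Y_\alpha-\tilde Y_\alpha|\le1/\kappa$ and $n^{-b/2}\le n^{-j/2}/\kappa$, the remainder $r=L_n-a-g$ satisfies
$$
|r|+n^{-1/2}|\nabla_\vartheta r|\le Cn^{-j/2}\kappa^{-1}(1+\hat W)(1+|h|)^{b+1}, \tag{6}
$$
where $\hat W=W_{b+1}(\hat\theta,x)$.

By Lemma 1, $\hat W\le W_{b+1}(\theta,X)+C\sqrt n|\hat\theta-\theta|$. Hence both $\hat W$ and $\sqrt n(\theta-\hat\theta)$ have bounded moments of every order. So does $\sqrt n(\theta'-\hat\theta)$, because $\hat\theta$ is a function of $T$ and $(\theta',T)$ has the law of $(\theta,T)$.

If $\hat\theta\in\partial\Theta$, take $g=0$ instead. Then $|r|+|\nabla r|\le C\sum_i\sum_{|\alpha|=1}\bar\ell_\alpha(X_i)$, which has fourth moment $O(n^4)$. By Lemma 1 and Assumption 1(4), the probability of this case decays faster than every power of $n$. Its contribution is therefore negligible.

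The Cauchy–Schwarz inequality, (6) and Lemma 9 now give $\mathcal L_n(T)\le Cn^{-j}\kappa^{-2}$. Since $\nabla g$ depends only on $(\theta,T)$, we also have
$$
\mathcal F_n(T)\le n^{-1}\mathbb E|\nabla r(\theta,X)|^2\le Cn^{-j}\kappa^{-2}.
$$

**Folding of Fisher's summary.** For $\pi$-almost every $\theta$, the set $\mathcal A$ is constant near $\theta$, it has $R_j$ elements, and the rows $(A_\alpha(\theta))_{\alpha\in\mathcal A}$ are independent. Fix such a $\theta$ and put
$$
\Psi_n(\vartheta,t)=\frac1n\sum_i\ell_\vartheta\big(X_i+B(X_i)t\big),\qquad t=s/\sqrt n .
$$
Every derivative of $\Psi_n$ that involves $\vartheta$ is uniformly bounded in probability, and it converges at $(\theta,0)$ by the law of large numbers. It therefore converges uniformly on shrinking neighborhoods of that point. In particular, $\nabla_\vartheta^2\Psi_n$ tends to a negative definite matrix $-I(\theta)$, and $D_t\partial^\alpha\Psi_n$ tends to $A_\alpha(\theta)$.

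By Lemma 1 and (2), the maximizers for all $s\in Q$ lie within $O_P(n^{-1/2})$ of $\theta$. With probability tending to one they are unique, by strict concavity near $\theta$. The implicit function theorem makes $\hat\theta$ smooth in $t$, with second derivatives $O_P(1)$ and
$$
D_t\hat\theta\to I(\theta)^{-1}(A_\alpha(\theta))_{|\alpha|=1}.
$$
Each remaining coordinate $\partial^\alpha\Psi_n(\hat\theta,t)$ also has second derivatives $O_P(1)$. Its gradient tends to $A_\alpha(\theta)$ plus a combination of the rows of degree one. The limiting Jacobian thus has rank $R_j$. So the first $R_j$ coordinates of $T^{\mathrm F}$ form a regular statistic, and Proposition 5(1) gives $\kappa_n(T^{\mathrm F})\to0$.

**Folding of the labels.** The same derivative bounds and Lemma 1 show that $s\mapsto Y_\alpha(X^s)$ has Lipschitz constant $O_P(1)$. For large $n$, choose an event $G'$ of probability at least $0.8$ on which these constants are at most $C$, and on which $T^{\mathrm F}$ is smooth on the slice with fold at most $1$.

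Consider the closed set
$$
J_u=\bigcup_{j<|\alpha|\le b}\{s:\kappa Y_\alpha(X^s)+u\in\mathbb Z\}.
$$
On $G'$, the coarea formula gives $\int_0^1\mathcal H^{q-1}(J_u)\,du\le C\kappa$. By Fubini's theorem, some deterministic $u$ has $\mathbb E[\mathbf 1_{G'}\mathcal H^{q-1}(J_u)]\le C\kappa$.

Outside $J_u$ the labels are locally constant, so $T$ and $T^{\mathrm F}$ have the same kernel projector there. On $G'$ the fold of $T$ is thus at most $1+\mathcal H^{q-1}(J_u)$. Markov's inequality gives $\kappa_n(T)\le C\kappa$. ∎

## References

[1] J. Alsing and B. Wandelt. Generalized massive optimal data compression. *MNRAS Letters* 476, 2018.

[2] S. Amari. *Differential-Geometrical Methods in Statistics*. Springer, 1985.

[3] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

[4] O. Barndorff-Nielsen and K. Pedersen. Sufficient data reduction and exponential families. *Math. Scand.* 22, 1968.

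[5] Y. Chen, D. Zhang, M. U. Gutmann, A. Courville and Z. Zhu. Neural approximate sufficient statistics for implicit models. *ICLR*, 2021.

[6] G. Darmois. Sur les lois de probabilité à estimation exhaustive. *C. R. Acad. Sci. Paris* 200, 1935.

[7] Yu. A. Davydov, M. A. Lifshits and N. V. Smorodina. *Local Properties of Distributions of Stochastic Functionals*. AMS, 1998.

[8] J. L. Denny. A continuous real-valued function on $E^n$ almost everywhere 1-1. *Fund. Math.* 55, 1964.

[9] R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

[10] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.

[11] B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.* 3, 1975.

[12] P. Fearnhead and D. Prangle. Constructing summary statistics for approximate Bayesian computation. *JRSS B* 74, 2012.

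[13] R. A. Fisher. Theory of statistical estimation. *Proc. Cambridge Philos. Soc.* 22, 1925.

[14] M. Hayashi and V. Y. F. Tan. Minimum rates of approximate sufficient statistics. *IEEE Trans. Inf. Theory* 64, 2018.

[15] B. O. Koopman. On distributions admitting a sufficient statistic. *Trans. AMS* 39, 1936.

[16] R. Li and R. Tang. Neural estimation of summary statistics for simulation-based inference with non-asymptotic guarantees. arXiv:2610.13031, 2026.

[17] R. Michel. Higher order asymptotic sufficiency. *Sankhyā A* 40, 1978.

[18] D. Nualart and M. Zakai. The partial Malliavin calculus. *Séminaire de Probabilités XXIII*, 1989.

[19] E. J. G. Pitman. Sufficient statistics and intrinsic accuracy. *Proc. Cambridge Philos. Soc.* 32, 1936.

[20] C. R. Rao. Asymptotic efficiency and limiting information. *Proc. Fourth Berkeley Symposium*, 1961.

[21] A. Wehenkel, M. Kagan, L. Heinrich and C. Pollard. It just takes two: Scaling amortized inference to large sets. arXiv:2605.07972, 2026.

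[22] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS* 9, 1996.

[23] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[24] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep Sets. *NeurIPS*, 2017.

[25] Neural estimation with Deep Sets: Sample-size transfer and statistical efficiency. arXiv:2612.21119, 2026.
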